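# LIMITS OF SMOOTHING IN STOCHASTIC PROGRAMS WITH LIPSCHITZ LOSS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the expected loss $E\{u(T(\xi)x-\zeta(\xi))\}$, where $u:\Re^m\to\Re$ is Lipschitz, $T$ is bounded, $\xi$ has a density on $\Re^N$, $N\ge m$, and for every $x$ the residual map pulls null sets back to null sets. Birge and Qi proved that this function is differentiable, and strictly differentiable if $u$ is primal, i.e., strictly differentiable almost everywhere. We show that their second result extends to no other loss. For each nonprimal $u$, suitable data make strict differentiability fail exactly on any given meager $F_\sigma$ set, which may have full measure. We also show that the gradient can match any bounded Baire one vector field on any bounded countable set, up to a positive factor, if and only if $\nabla u$ is not almost everywhere equal to a Baire one map. In both constructions $T$ and $\zeta$ are of class $C^s$ for all $s<N/m$. Finally, data of class $C^{N-m,1}$ give a continuous gradient for every Lipschitz loss, while data of class $C^{N-m,\alpha}$ for all $\alpha<1$ need not.

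**Keywords:** loss function, strict differentiability, subdifferential, stochastic programming.

## Section 1. Introduction

The objective of a recourse problem often contains an *expected loss*

$$E_u(x)=\int_{\Re^N}u(T(\xi)x-\zeta(\xi))\,p(\xi)\,d\xi,\qquad x\in\Re^n, \tag{1.1}$$

where

- $u:\Re^m\to\Re$ is Lipschitz with constant $L$, and $N\ge m$;
- $p$ is a probability density, $T$ is a bounded Borel map into $\Re^{m\times n}$, and $\zeta$ is a Borel map into $\Re^m$ with finite mean;
- for every $x$, the preimage of each Lebesgue null set under the *residual* $Y_x(\xi)=T(\xi)x-\zeta(\xi)$ is a null set.

We call such a triple $(T,\zeta,p)$ an *admissible model*. When $T$ is deterministic, (1.1) is a convolution composed with a linear map, and is continuously differentiable. Mollifier methods rest on this fact [10]. How much of this smoothing remains when $T$ is random?

Birge and Qi [3] gave two answers, stated for piecewise continuous densities. By their Theorem 5.1, $E_u$ is strictly differentiable everywhere if $u$ is *primal*, i.e., strictly differentiable almost everywhere. (Such functions are also called essentially smooth [4].) By their Theorem 5.2, $E_u$ is still G-differentiable when $u$ is not primal. They did not decide whether the weaker conclusion can be improved, and the case of deterministic $T$ suggests that it can.

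It can indeed be improved for sufficiently smooth data. Ponomarev [17] related the null set condition to the rank of the derivative. Davydov [8] and Aleksandrova, Bogachev and Pilipenko [1] derived convergence in variation of image measures from rank conditions. In Section 2, we combine these known ideas with the Sard theorem of Bates [2] to see that $E_u$ is $C^1$ whenever $T$ and $\zeta$ are of class $C^{N-m,1}$.

Our main results go in the opposite direction. Sections 3 and 4 contain the basic construction. In Section 5, we prove that for *every* nonprimal loss, the possible sets where $E_u$ is not strictly differentiable are exactly the meager $F_\sigma$ sets. Thus the hypothesis of Birge and Qi is necessary for each individual loss. It also follows that the class $C^{N-m,1}$ is sharp on the Hölder scale. In Section 6, we characterize the losses for which $\nabla E_u$ can equal any bounded Baire one field, up to a positive factor, on any bounded countable set. Section 7 gives consequences for algorithms, including a nonconstant expected loss for which every point is Clarke stationary.

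Such behavior is familiar for general differentiable functions. Nowhere monotone examples are classical [13]. Petruska and Laczkovich [16] showed that a Baire one function on the line agrees with a derivative on any given null set. Daniilidis, Deville and Tapia-García [6] constructed differentiable functions with very rich subdifferentials. In stochastic programming, Tian and Royset [18] designed integrands for which laws of large numbers for subdifferentials fail. In these works one is free to design the dependence on $x$. In (1.1) the loss is given, $x$ enters affinely, and the residual must have a density at every $x$ without exception. We know of no earlier example under these conditions with even one discontinuity of the gradient.

Our perturbation step is a version, for measures and the variation norm, of the Venetian blind idea used to construct sets with prescribed projections; see Falconer [12]. The parametrization in Section 4 follows the idea of Whitney's example [20]; see [9] for recent work on images of Lebesgue measure on critical sets.

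## Section 2. Continuity in Variation

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|$ for the total variation norm of a signed measure. Continuity of a family of measures refers to this norm unless we say otherwise. Smoothness classes are local. We put $\nabla u=0$ where $u$ is not differentiable, and $\partial$ denotes the Clarke subdifferential.

A map from a Polish space to $\Re^n$ is *Baire one* if it is a pointwise limit of continuous maps, or equivalently if preimages of open sets are $F_\sigma$. We use the following facts from Sections 22 and 24 of [14]. Uniform limits of Baire one maps are Baire one. The discontinuities of such a map form a meager $F_\sigma$ set, and its restriction to any nonempty closed set has a point of continuity. Two disjoint $G_\delta$ sets can be separated by an *ambiguous* set, i.e., one that is both $F_\sigma$ and $G_\delta$.

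Part (a) of the first lemma, and the primal case of (c), are essentially in [3].

**Lemma 2.1** *Suppose that $T$ is a bounded random matrix, $\zeta$ is an integrable random vector, and the law $\mu_x$ of $Y_x=Tx-\zeta$ is absolutely continuous for every $x$. Let $F(x)=E\{u(Y_x)\}$. Then*

(a) *$F$ is Lipschitz and differentiable, with $\nabla F(x)=E\{T^\top\nabla u(Y_x)\}$;*

(b) *$F$ fails to be strictly differentiable exactly at the discontinuities of $\nabla F$, and these form a meager $F_\sigma$ set;*

(c) *$\nabla F$ is continuous at $x_0$ if $u$ is primal or if $x\mapsto\mu_x$ is continuous at $x_0$.*

**Proof:**

Rademacher's theorem and dominated convergence give (a). The gradient is a pointwise limit of difference quotients, hence Baire one. Now (b) follows from 2.2.4 and 2.5.1 of [5].

If $u$ is primal and $x_k\to x_0$, then $\nabla u(Y_{x_k})\to\nabla u(Y_{x_0})$ almost surely, which gives the first case of (c). For the second, take a continuous $g$ with $|g|\le L$ and $\int|\nabla u-g|\,d\mu_{x_0}<\epsilon$. The map $x\mapsto E\{T^\top g(Y_x)\}$ is continuous and differs from $\nabla F(x)$ by at most $\sup|T|\,(\epsilon+2L\|\mu_x-\mu_{x_0}\|)$. This proves (c). ∎

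The next lemma is a simple result of the type found in [1] and [8].

**Lemma 2.2** *Suppose that $T$ and $\zeta$ are $C^1$ on an open set $O\subseteq\Re^N$, $q$ is integrable on $O$, and the derivative of $Y_{x_0}$ has rank $m$ almost everywhere on $\{q\ne0\}$. Then the image of $q\,d\xi$ under $Y_x$ is absolutely continuous for $x=x_0$ and is continuous in $x$ at $x_0$.*

**Proof:**

Taking images does not increase the variation norm. By approximation in $L^1$ and a partition of unity, we may assume that $q$ is continuous and compactly supported in a small ball about a point of rank $m$. After permuting coordinates, $\Gamma_x(\xi)=(Y_x(\xi),\xi_{m+1},\dots,\xi_N)$ is a diffeomorphism on this ball for all $x$ near $x_0$. The image of $q\,d\xi$ under $\Gamma_x$ has density $(q/|\det D\Gamma_x|)\circ\Gamma_x^{-1}$, extended by zero. These densities are uniformly bounded, vanish outside a fixed bounded set, and are pointwise continuous in $x$. Apply dominated convergence and project onto the first $m$ coordinates. ∎

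**Theorem 2.3** *Suppose that the model is admissible and that $T$ and $\zeta$ are of class $C^{N-m,1}$. Then $E_u$ is $C^1$ for every Lipschitz $u$.*

**Proof:**

The critical values of a $C^{N-m,1}$ map from $\Re^N$ to $\Re^m$ form a null set. This is the theorem of Bates [2] if $N>m$, and follows from the area formula if $N=m$. By admissibility, the derivative of each $Y_x$ therefore has rank $m$ almost everywhere.

If $N>m$, Lemma 2.2 shows that $\mu_x$ is continuous. If $N=m$, then outside a set of probability less than $\epsilon$ the data and their derivatives agree with those of a $C^1$ map ([11], Section 6.6). By Lemma 2.2, $\mu_x$ is uniformly within $\epsilon$ of a continuous family, so it is again continuous. Lemma 2.1 completes the proof. ∎

## Section 3. Perturbation of the Data

We first construct data on $\Omega=\{0,1\}^{\mathbb N}$, with the fair coin measure $P$. A *cylinder of length $j$* is a set obtained by fixing the first $j$ digits. Let $d(\omega,\omega')=2^{-j/m}$, where $j$ is the length of the longest common initial segment. Let $U(\omega)\in[0,1]^m$ be the point whose $i$th coordinate has binary digits $\omega_i,\omega_{i+m},\omega_{i+2m},\dots$. Then $U$ is Lipschitz and uniformly distributed. Conditionally on any cylinder, it is uniformly distributed on a box.

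For a matrix $Z=(T,\zeta)\in\Re^{m\times(n+1)}$, write $Z[x]=Tx-\zeta$. For a map $Z$ from $\Omega$ to such matrices and a cylinder $I$, put

$$\mu_{I,x}(B)=P(I\cap\{Z[x]\in B\}),\qquad \mu_x=\mu_{\Omega,x},\qquad F_Z(x)=E\{u(Z[x])\},$$

$$\|Z\|_\alpha=\sup|Z|+\sup_{\omega\ne\omega'}\frac{|Z(\omega)-Z(\omega')|}{d(\omega,\omega')^\alpha}.$$

The measures belonging to $Z'$ and $Z_k$ are denoted by $\mu'$ and $\mu^k$. We call $Z$ *regular* if it is Lipschitz and, for each cylinder $I$, the measures $\mu_{I,x}$ are absolutely continuous and continuous in $x\in\Re^n$. We call $Z$ *good* if $\|Z\|_\alpha<\infty$ for all $\alpha<1$ and every $\mu_x$ is absolutely continuous.

Let $V(t)$, for $t\in\Re^m$, be the matrix with $i$th row $(t_i,t_i^2,\dots,t_i^{n+1})$. If $0\neq y\in\Re^{n+1}$, the Jacobian determinant of $t\mapsto V(t)y$ is a nonzero polynomial. By Lemma 2.2, the law $\kappa_y$ of $V(U)y$ is absolutely continuous and continuous in $y\ne0$.

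For a Borel set $G\subseteq\Re^m$, let $G^*$ be the set of points all of whose neighborhoods meet $G$ in positive measure. This is the closure of the set of density points of $G$. The following lemma moves the residual at one decision from $G^*$ into $G$, with almost no effect on its law at decisions in a surrounding annulus.

**Lemma 3.1** *Suppose that $Z$ is regular, $J$ is a cylinder, $G$ is a Borel set, $x_0\in\Re^n$, $0<r<R$, $0<\alpha<1$ and $\epsilon>0$. Then there is a regular $Z'$, equal to $Z$ outside $J$, such that*

(a) *$\|Z'-Z\|_\alpha\le\epsilon$;*

(b) *$\|\mu'_{J,x}-\mu_{J,x}\|\le\epsilon$ whenever $r\le|x-x_0|\le R$;*

(c) *$\mu'_{J,x_0}(G)\ge\mu_{J,x_0}(G^*)-\epsilon$.*

**Proof:**

We choose, in this order, a large number $\Lambda$, a large integer $j$ and a small $\theta\in(0,1]$. Put $\delta=2^{-j/m}$ and $X=\{x:r\le|x-x_0|\le R\}$.

In each cylinder $I\subseteq J$ of length $j$, pick a point $\omega_I$, with $Z(\omega_I)[x_0]\in G^*$ if this is possible. In that case, change the last column of $Z(\omega_I)$ by at most $\delta$ to obtain a matrix $c_I$ for which $c_I[x_0]$ is a density point of $G$. Otherwise let $c_I=Z(\omega_I)$. Define $Z'$ on $I$ by

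$$Z'(\omega)[x]=c_I[x]+\Lambda\delta\,V(U(\omega_{j+1},\omega_{j+2},\dots))\,y,\qquad y=(x-x_0,\theta)\in\Re^{n+1}. \tag{3.1}$$

The right side is affine in $x$, so it determines $Z'(\omega)$. Since $y\neq0$ for every $x$, Lemma 2.2 shows that $Z'$ is regular.

Let $x\in X$, and let $\rho$ be the law of $\Lambda\delta V(U)y$. Then $\mu'_{J,x}$ is a mixture of the translates of $\rho$ by $c_I[x]$, and $\mu_{J,x}*\rho$ is the corresponding mixture of its translates by $Z(\omega)[x]$. For $\omega\in I$, these translation vectors differ by at most $C\delta$, where $C$ depends only on $Z$ and $X$. Rescaling gives

$$\|\mu'_{J,x}-\mu_{J,x}*\rho\|\le\sup_{|h|\le C/\Lambda}\|\kappa_y(\cdot-h)-\kappa_y\|. \tag{3.2}$$

For $x\in X$ and $0\le\theta\le1$, the vector $y$ ranges over a compact set not containing $0$. Hence the densities of the $\kappa_y$ form a compact subset of $L^1$, on which translation is uniformly continuous. Fix $\Lambda$ so that (3.2) is at most $\epsilon/2$ for all $x\in X$, $j$ and $\theta$.

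The densities of $\mu_{J,x}$, $x\in X$, also form a compact subset of $L^1$, and $\rho$ is supported in a ball of radius $O(\delta)$ about the origin. Thus $\|\mu_{J,x}*\rho-\mu_{J,x}\|\le\epsilon/2$ for large $j$, uniformly in $x\in X$ and $\theta$. This gives (b).

There is a constant $C'$, independent of $j$ and $\theta$, such that $Z'-Z$ is bounded by $C'\delta$ and is $C'$-Lipschitz on each cylinder of length $j$. Different such cylinders are more than $\delta$ apart. So the increment of $Z'-Z$ between points at distance $d$ is at most $2C'\min(d,\delta)\le2C'\delta^{1-\alpha}d^\alpha$. Fix $j$ so large that both (a) and (b) hold.

At $x=x_0$, the last term of (3.1) is $\theta$ times a fixed bounded random vector with a density. If $c_I[x_0]$ is a density point of $G$, it follows that $\mu'_{I,x_0}(G)\to P(I)$ as $\theta\to0$. These finitely many cylinders cover $J\cap\{Z[x_0]\in G^*\}$. A small $\theta$ therefore gives (c). ∎

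We will iterate this step with the exponents $\alpha_k=k/(k+1)$.

**Lemma 3.2** *Suppose that $Z_0,Z_1,\dots$ are regular, $\sum_k\|Z_k-Z_{k-1}\|_{\alpha_k}<\infty$, and $\sum_k\|\mu^k_x-\mu^{k-1}_x\|<\infty$ for every $x$. Then $Z_k$ converges uniformly to a good map $Z$, and $\|\mu^k_x-\mu_x\|\to0$ for every $x$.*

**Proof:**

Since $d\le1$, the norms $\|\cdot\|_\alpha$ increase with $\alpha$. Hence $Z_k$ converges in each of them with $\alpha<1$. The measures $\mu^k_x$ converge weakly to $\mu_x$, and in variation to an absolutely continuous measure. The two limits coincide. ∎

## Section 4. Smooth Parametrizations

We now transfer good maps to the cube $D=(0,1)^N$. We use Whitney's approximation theorem [19]: if $f$ is $C^N$ on an open set $O$ and $e$ is positive and continuous on $O$, there is a real analytic map on $O$ whose derivatives of orders $0,\dots,N$ differ from those of $f$ by less than $e$ at each point.

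**Lemma 4.1** *Suppose that $Z$ is good and $0<\eta<1$. Then there is a map $\Phi=(T,\zeta)$ on $\Re^N$, zero outside $D$ and of class $C^s$ for all $s<N/m$, such that*

(a) *the values of $\Phi$ lie within $\eta$ of the convex hull of $\{0\}\cup Z(\Omega)$;*

(b) *for every $x$, the image under $\Phi[x]$ of Lebesgue measure on $D$ is absolutely continuous;*

(c) *$\int_Du(\Phi(\xi)[x])\,d\xi=(1-\eta)F_Z(x)+\eta H(x)$, where $H$ is $C^1$ and $|\nabla H|\le L\sup|T|$.*

**Proof:**

Let $\tau=(1-\eta)^{1/N}$ and $\ell_k=2^{-k}(\tau+(1-\tau)/(2k+2))$. Start with the closed interval of length $\ell_0$ centered at $1/2$. From each interval of generation $k$, keep the two end intervals of length $\ell_{k+1}$. The gap between them has length

$$3h_k:=\frac{2^{-k-1}(1-\tau)}{(k+1)(k+2)}.$$

Let $C\subset D$ be the $N$th Cartesian power of the resulting Cantor set. It has measure $1-\eta$. Label its $2^{Nk}$ cubes of generation $k$ by the cylinders of length $Nk$, respecting inclusion. This defines a map $W:C\to\Omega$ that carries normalized Lebesgue measure to $P$.

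For a label $I$ of generation $k$, choose a smooth $\chi_I$ with values in $[0,1]$, equal to $1$ on the $h_{k+1}$-neighborhood of its cube and supported in the $h_k$-neighborhood, both in the maximum norm. Since $h_{k+1}\le h_k/2$, we may take its derivatives of order $l$ to be $O(h_k^{-l})$. The supports lie in $D$ and are disjoint within each generation. Let $z_I$ be a value of $Z$ on $I$, let $I'$ denote the parent of $I$, and put

$$\Phi_0=z_\Omega\chi_\Omega+\sum_{k\ge1}\ \sum_{I\text{ of generation }k}(z_I-z_{I'})\chi_I .$$

For each $\alpha<1$, the $k$th inner sum has $C^s$ norm $O(2^{-\alpha Nk/m}h_k^{-s})$. This is summable if $s<\alpha N/m$. So $\Phi_0$ is of class $C^s$ for all $s<N/m$. It equals $Z\circ W$ on $C$. On $O=D\setminus C$ the sum is locally finite, hence smooth. Since $\chi_{I'}=1$ on the support of $\chi_I$, the values of $\Phi_0$ lie in the convex hull of $\{0\}\cup Z(\Omega)$.

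Each component of $O$ contains a ball on which $\Phi_0$ is constant. Indeed, $\Phi_0$ vanishes near the boundary of $D$, and $O$ is connected if $N\ge2$. If $N=1$, then $\Phi_0$ is also constant near the midpoint of each gap. In one such ball per component, add a compactly supported smooth map that equals a positive multiple of $V(\xi_1,\dots,\xi_m)$ on a smaller closed ball $B$. Take the sum of the $C^N$ norms of these additions to be less than $\eta/2$, and call the result $\Phi_1$.

For every unit vector $y\in\Re^{n+1}$, the Jacobian determinant of $\Phi_1(\cdot)y$ with respect to $\xi_1,\dots,\xi_m$ is nonzero somewhere on each $B$. By compactness of the sphere, this property survives perturbations that are small in $C^1(B)$. Apply Whitney's theorem to $\Phi_1$ on $O$. Take the tolerance small enough to preserve this property on every $B$, and below both $\eta/2$ and the squared distance to $\Re^N\setminus O$. Let $\Phi$ be the resulting analytic map on $O$, and let $\Phi=\Phi_0$ elsewhere. The last bound on the tolerance makes $\Phi-\Phi_1$ a $C^N$ map on $\Re^N$. Thus $\Phi$ has the required smoothness and satisfies (a).

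Take $y$ proportional to $(x,-1)$. On each component of $O$, an $m\times m$ minor of the derivative of $\Phi[x]$ is analytic and not identically zero. It is therefore nonzero almost everywhere. By Lemmas 2.2 and 2.1, the image of Lebesgue measure on $O$ is absolutely continuous, and $H(x)=\eta^{-1}\int_Ou(\Phi[x])\,d\xi$ is $C^1$ with the stated bound. Since $\Phi=Z\circ W$ on $C$, (b) and (c) follow. ∎

We call an admissible model *cubical* if $T$ and $\zeta$ are bounded and of class $C^s$ for all $s<N/m$, and $p$ is a positive constant on each open unit cube of the integer lattice. Such a model satisfies all the hypotheses of Theorem 5.2 of [3], with the constant sequence of approximating measures.

To obtain a cubical model, it suffices to place uniformly bounded maps from Lemma 4.1 in the lattice cubes, one in each, and to give the cubes positive weights with sum one. Then $\nabla E_u$ is the weighted sum of the gradients of the integrals in (c).

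## Section 5. Nonprimal Loss Functions

Both main constructions start in the same way. Let $S\subseteq\Re^m$ be a closed set of positive measure, $X\subset\Re^n$ a bounded set and $0<\eta<1$. Choose a density point $w_0$ of $S$, and $t>0$ such that $P(w_0+tU\in S)>1-\eta$. With $e_i$ denoting unit coordinate vectors, consider the regular maps

$$Z_0=(\pm\lambda e_1e_i^\top,\,-w_0-tU),\qquad 1\le i\le n. \tag{5.1}$$

By continuity of translation in $L^1$, for all sufficiently small $\lambda>0$,

$$\mu^0_x(S)\ge1-\eta\qquad\text{for all }x\in X. \tag{5.2}$$

If $S=\Re^m$, then (5.2) holds for all $\lambda$ and all $x$.

Write $g=\partial u/\partial w_1$. If $Z$ is good and $\sup|Z-Z_0|\le\eta\lambda$, Lemma 2.1 gives

$$\Big|\nabla F_Z(x)\mp\lambda\Big(\int g\,d\mu_x\Big)e_i\Big|\le\eta\lambda L. \tag{5.3}$$

Also, for $a,b\in[-L,L]$,

$$\begin{aligned}\mu_x\{g>b\}\ge1-2\eta\ &\Longrightarrow\ \textstyle\int g\,d\mu_x\ge b-4\eta L,\\ \mu_x\{g<a\}\ge1-2\eta\ &\Longrightarrow\ \textstyle\int g\,d\mu_x\le a+4\eta L.\end{aligned} \tag{5.4}$$

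**Theorem 5.1** *Suppose that $u:\Re^m\to\Re$ is Lipschitz and not primal, $N\ge m$, and $A\subseteq\Re^n$. Then the following are equivalent:*

(a) *$A$ is a meager $F_\sigma$ set;*

(b) *for some admissible model on $\Re^N$, $A$ is the set of points at which $E_u$ is not strictly differentiable.*

*The model in* (b) *can be taken to be cubical.*

**Proof:**

By Lemma 2.1, (b) implies (a). Assume (a).

If $\partial u(w)$ is not a singleton, its projection on some coordinate axis contains rationals $a<b$ in its interior. Let $g$ be the corresponding partial derivative, $G_+=\{g>b\}$ and $G_-=\{g<a\}$. Null sets may be ignored in the gradient formula 2.5.1 of [5], so $w\in G_+^*\cap G_-^*$. There are only countably many choices of the axis, $a$ and $b$. Since $u$ is not primal, $S=G_+^*\cap G_-^*$ has positive measure for one of them. We may assume that the axis is the first. Put $\eta=(b-a)/(20L)$.

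We first treat a nonempty compact nowhere dense set $K\subset\Re^n$. Let $X$ be its closed $1$-neighborhood. Choose distinct points $x_k\in X\setminus K$, with $\operatorname{dist}(x_k,K)\to0$, such that both the even and the odd subsequence accumulate at every point of $K$. Let $r_k$ be the distance from $x_k$ to $K\cup\{x_l:l\ne k\}$. Then $r_k>0$ and $r_k\to0$. Let $R_k=k+\operatorname{diam}X$.

Take $Z_0$ from (5.1), with $i=1$, the plus sign, and $\lambda\le1$ satisfying (5.2). Obtain $Z_k$ from $Z_{k-1}$ by Lemma 3.1 with $J=\Omega$, center $x_k$, radii $r_k$ and $R_k$, exponent $\alpha_k$ and tolerance $\eta\lambda2^{-k}$. Use $G=G_+$ for even $k$ and $G=G_-$ for odd $k$.

The set $K$ lies in all the annuli $r_k\le|x-x_k|\le R_k$. Each compact set disjoint from $K$ lies in all but finitely many. Hence Lemma 3.2 gives a good limit $Z$, and $\mu^k_x\to\mu_x$ locally uniformly outside $K$. By Lemma 2.1, $\nabla F_Z$ is continuous outside $K$.

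The point $x_k$ lies in every annulus except its own. By (5.2) and Lemma 3.1 (b) and (c), $\mu_{x_k}(G_+)\ge1-2\eta$ for even $k$, and $\mu_{x_k}(G_-)\ge1-2\eta$ for odd $k$. By (5.3) and (5.4), the oscillation of $\nabla F_Z$ at each point of $K$ is at least

$$\lambda(b-a-10\eta L)=\lambda(b-a)/2.$$

Now apply Lemma 4.1. The integral $f$ in its part (c) has a gradient that is bounded by $3L$, is continuous outside $K$, and has oscillation at least some $o>0$ at every point of $K$. The data are bounded independently of $K$.

If $A\ne\emptyset$, write $A=\bigcup_{j\ge1}K_j$ with each $K_j$ nonempty, compact and nowhere dense. Let $f_j$ and $o_j$ be as above. Choose weights $p_j>0$, with sum one, that decrease so fast that $6L\sum_{l>j}p_l<p_jo_j$. The resulting cubical model has

$$\nabla E_u=\sum_jp_j\nabla f_j .$$

The series converges uniformly, so its sum is continuous at each point outside $A$. If $x\in A$, let $j$ be the first index with $x\in K_j$. The earlier terms are continuous at $x$. The $j$th has oscillation at least $p_jo_j$, and the sum of the later terms has smaller oscillation. So $\nabla E_u$ is discontinuous at $x$.

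If $A=\emptyset$, apply Lemma 4.1 to $Z_0$ in every cube. This completes the proof. ∎

Together with Lemma 2.1, this shows that a Lipschitz loss is primal if and only if $E_u$ is $C^1$ for every admissible model. It also shows that Theorem 2.3 is sharp.

**Corollary 5.2** *For all $n\ge1$ and $N\ge m\ge1$, there are a Lipschitz loss and an admissible model, with a piecewise constant density and with bounded $T$ and $\zeta$ of class $C^{N-m,\alpha}$ for all $\alpha<1$, such that $E_u$ is strictly differentiable only on a null set. If $m=1$, any nonprimal Lipschitz loss can be used.*

**Proof:**

For $m=1$, take a meager $F_\sigma$ set of full measure in Theorem 5.1. For $m>1$, start from such a scalar model on $\Re^{N-m+1}$, and let the loss depend only on $w_1$. Add $m-1$ variables, independent of the others and with a piecewise constant density. Let the new rows of $T$ be zero, and let the new components of $\zeta$ be the arctangents of the new variables. The expected loss is unchanged, and the model is admissible by Fubini's theorem. ∎

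## Section 6. Prescribed Gradients

The gradient of an expected loss is bounded and Baire one. We now determine the losses for which nothing more can be said about its values on a bounded countable set, apart from their scale.

**Theorem 6.1** *Suppose that $u:\Re^m\to\Re$ is Lipschitz, $n\ge1$ and $N\ge m$. Then the following are equivalent:*

(a) *$\nabla u$ is not almost everywhere equal to a Baire one map;*

(b) *for every bounded countable $Q\subset\Re^n$ and every bounded Baire one map $v:\Re^n\to\Re^n$, there are an admissible model on $\Re^N$ and a constant $c>0$ such that $\nabla E_u=cv$ on $Q$.*

*The model in* (b) *can be taken to be cubical. Suppose moreover that, for some partial derivative $g$ of $u$ and some $a<b$, both $\{g<a\}$ and $\{g>b\}$ meet every ball in positive measure. Then $Q$ may be unbounded, and one may take $c=1$.*

When $Q$ is dense, a point may lie inside the inner radius of infinitely many perturbations, where Lemma 3.1 gives no control. We overcome this by perturbing many small cylinders at well separated scales. At each decision, almost all the mass that moves then moves into $G$.

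**Lemma 6.2** *Suppose that $Z,G,x_0,r,R,\alpha,\epsilon$ are as in Lemma 3.1. Then there is a regular $Z'$ with $\|Z'-Z\|_\alpha\le\epsilon$ such that $\Delta_x=\mu'_x-\mu_x$ satisfies*

(a) *$\|\Delta_x\|\le\epsilon$ for $r\le|x-x_0|\le R$;*

(b) *$\|\Delta_x\|\le2\Delta_x(G)+\epsilon$ for $|x-x_0|\le R$;*

(c) *$\mu'_{x_0}(G)\ge\mu_{x_0}(G^*)-\epsilon$.*

**Proof:**

Let $\eta=\epsilon/12$ and $B=\{\omega:Z(\omega)[x_0]\in G^*\setminus G\}$. Choose disjoint cylinders $J_1,\dots,J_l$, each of probability at most $\eta$, whose union $J$ satisfies $P(B\triangle J)\le\eta$.

Put $r_1=r$. For $k=1,\dots,l$ in turn, apply Lemma 3.1 on $J_k$ with radii $r_k$ and $R$ and tolerance $\eta/l$. Let $\Delta_{k,x}$ be the change in $\mu_{J_k,x}$. It is continuous in $x$, so we can choose $r_{k+1}\in(0,r_k)$ such that

$$\|\Delta_{k,x}-\Delta_{k,x_0}\|\le\eta/l\qquad\text{for }|x-x_0|<r_{k+1}. \tag{6.1}$$

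Let $Z'$ be the final map. The bound on $Z'-Z$ and (a) are immediate. Since $\mu_{J_k,x_0}(G)\le P(J_k\setminus B)$ and $\mu_{J_k,x_0}(G^*)\ge P(J_k\cap B)$,

$$\Delta_{k,x_0}(G)\ge P(J_k\cap B)-P(J_k\setminus B)-\eta/l. \tag{6.2}$$

Summing gives $\Delta_{x_0}(G)\ge P(B)-2\eta$, which proves (c).

For signed measures of total mass zero, let $\phi(\Delta)=\|\Delta\|-2\Delta(G)$. This functional is subadditive, and $\phi(\Delta)\le2\|\Delta\|$. We always have $\|\Delta_{k,x}\|\le2P(J_k)$. Let $|x-x_0|\le R$. There are three cases.

- If $|x-x_0|\ge r_k$, then $\phi(\Delta_{k,x})\le2\eta/l$.
- If $|x-x_0|<r_{k+1}$, then (6.1) and (6.2) give $\phi(\Delta_{k,x})\le4P(J_k\setminus B)+4\eta/l$.
- Otherwise $\phi(\Delta_{k,x})\le4\eta$. This happens for at most one $k$.

Hence $\phi(\Delta_x)\le12\eta$, which is (b). ∎

**Lemma 6.3** *Suppose that*

(i) *$S\subseteq\Re^m$ is closed, and $G_+,G_-\subseteq S$ are Borel sets with $G_+^*=G_-^*=S$;*

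(ii) *$\sigma:\Re^n\to\{+1,-1\}$ has ambiguous level sets;*

(iii) *$Q\subset\Re^n$ is nonempty and countable, and either $Q$ is bounded or $S=\Re^m$.*

*Then for every regular $Z_0$ and $\epsilon>0$, there is a good $Z$ with $\sup|Z-Z_0|\le\epsilon$ and*

$$\mu_q(G_{\sigma(q)})\ge\mu^0_q(S)-\epsilon\qquad\text{for all }q\in Q.$$

**Proof:**

Write $\{\sigma=\pm1\}$ as increasing unions of closed sets $H_k^\pm$. Let $x_1,x_2,\dots$ run through $Q$, visiting each point infinitely often. Choose $r_k\in(0,1)$ so that the ball of radius $r_k$ about $x_k$ misses $H_k^{-\sigma(x_k)}$. Choose $R_k\ge|x_k|+k$, with $R_k\ge\operatorname{diam}Q$ if $Q$ is bounded. Obtain $Z_k$ from $Z_{k-1}$ by Lemma 6.2 with center $x_k$, these radii, $G=G_{\sigma(x_k)}$, exponent $\alpha_k$ and tolerance $\epsilon_k=\epsilon2^{-k}$. Put $\Delta^k_x=\mu^k_x-\mu^{k-1}_x$.

Fix any $x\in\Re^n$. For all large $k$, we have $x\in H_k^{\sigma(x)}$ and $|x-x_k|\le R_k$. If $\sigma(x_k)=\sigma(x)$, we use Lemma 6.2 (b). If not, then $|x-x_k|\ge r_k$ and we use Lemma 6.2 (a). In both cases,

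$$\|\Delta^k_x\|\le2\Delta^k_x(G_{\sigma(x)})+2\epsilon_k .$$

The first terms on the right telescope, so $\sum_k\|\Delta^k_x\|<\infty$. Lemma 3.2 gives a good limit $Z$.

If $G\subseteq S$ and $\Delta$ has total mass zero, then

$$\|\Delta\|\ge\Delta(G)-\Delta(S\setminus G)+\Delta(\Re^m\setminus S)=2\Delta(G)-2\Delta(S).$$

For bounded $Q$, Lemma 6.2 (b) thus gives $\Delta^k_q(S)\ge-\epsilon_k$ for all $k$ and all $q\in Q$. This is trivially true if $S=\Re^m$. Whenever $x_k=q$, Lemma 6.2 (c) now gives

$$\mu^k_q(G_{\sigma(q)})\ge\mu^{k-1}_q(S)-\epsilon_k\ge\mu^0_q(S)-\epsilon .$$

Let $k\to\infty$ along these indices. ∎

The sets in (i) come from a variant of Baire's classical exhaustion argument.

**Lemma 6.4** *Suppose that a bounded Borel function $g$ on $\Re^m$ is not almost everywhere equal to a Baire one function. Then there are $a<b$ and a closed set $S$ of positive measure such that $G_+=S\cap\{g>b\}$ and $G_-=S\cap\{g<a\}$ satisfy $G_+^*=G_-^*=S$.*

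**Proof:**

Suppose not, and fix $\epsilon>0$. A *portion* of a set is a nonempty relatively open subset. We claim that each nonempty closed $K$ has a portion on which $g$ is almost everywhere within $\epsilon$ of a constant.

This is clear if some portion is null. Otherwise, choose a portion on which the essential supremum of $g$ exceeds its infimum over all portions by less than $\epsilon/2$. Inside it, choose in the same way a portion $B$ on which the essential infimum is nearly maximal. Put

$$a=\operatorname*{ess\,inf}_Bg+\epsilon/2,\qquad b=\operatorname*{ess\,sup}_Bg-\epsilon/2 .$$

Every portion of $B$ meets both $\{g<a\}$ and $\{g>b\}$ in positive measure. If $a<b$, the closure of $B$ would serve as $S$. Hence $a\ge b$, which proves the claim.

Starting from $\Re^m$, remove such portions by transfinite induction. The process ends at a countable ordinal and partitions $\Re^m$ into countably many $F_\sigma$ sets. A function that is constant on each of these sets is Baire one. So there are Baire one functions $g_k$ with $|g_k-g|\le2^{-k}$ almost everywhere. Truncate $g_{k+1}-g_k$ at $\pm2^{1-k}$, and add all these differences to $g_1$. The series converges uniformly to a Baire one function that equals $g$ almost everywhere, a contradiction. ∎

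**Proof of Theorem 6.1:**

Assume (a), and let $Q\neq\emptyset$. After permuting coordinates, Lemma 6.4 applies to $g=\partial u/\partial w_1$ and gives $a,b,S,G_\pm$. Under the additional hypothesis of the theorem, take $S=\Re^m$. Put

$$\beta=\frac{b-a}{4L}\le\frac12,\qquad \eta=\frac{\beta}{6n+4},$$

and fix $\lambda$ satisfying (5.2) with $X=Q$.

We first construct a gradient with prescribed signs. Let $\sigma_1,\dots,\sigma_n$ be as in Lemma 6.3 (ii). For each $i$ and each sign, apply Lemma 6.3 to the map (5.1) and the function $\pm\sigma_i$, with the same sign. Then apply Lemma 4.1. In both lemmas use the tolerance $\eta\min(1,\lambda)$. We obtain data on $2n$ cubes, bounded independently of the $\sigma_i$, with $|T|\le3\lambda$. Let $f_{i,\pm}$ be the integrals over these cubes, and let $\mu_x^{i,\pm}$ be the laws belonging to the good maps. By (5.3) and Lemma 4.1 (c),

$$\Big|\nabla f_{i,\pm}(x)\mp\lambda\Big(\int g\,d\mu^{i,\pm}_x\Big)e_i\Big|\le6\eta\lambda L .$$

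By (5.2), (5.4) and Lemma 6.3, for $q\in Q$,

$$b-a-8\eta L\le\sigma_i(q)\Big(\int g\,d\mu^{i,+}_q-\int g\,d\mu^{i,-}_q\Big)\le2L .$$

Hence the Baire one field $h=(2\lambda L)^{-1}\sum_i(\nabla f_{i,+}+\nabla f_{i,-})$ satisfies

$$\beta\le\sigma_i(q)h_i(q)\le2\qquad\text{for }q\in Q,\ 1\le i\le n. \tag{6.3}$$

Next we correct the error repeatedly. Let $M>0$ be a bound for $|v|$, $\theta=1-\beta/8$, $M_k=M\theta^k$ and $v^0=v$. Suppose that $v^k$ is Baire one and $|v^k_i|\le M_k$ on $Q$ for all $i$. The sets $\{v^k_i\ge M_k/2\}$ and $\{v^k_i\le-M_k/2\}$ are disjoint $G_\delta$ sets. So we can choose $\sigma_i$, with ambiguous level sets, equal to $+1$ on the first and $-1$ on the second. Let $h^k$ be the corresponding field, and put

$$v^{k+1}=v^k-M_kh^k/8 .$$

By (6.3), at a point of $Q$ we have $|v_i^{k+1}|\le\theta M_k$ if $|v_i^k|\ge M_k/2$, and $|v^{k+1}_i|\le3M_k/4\le\theta M_k$ otherwise. The induction therefore continues, and $v=\sum_{k\ge0}M_kh^k/8$ on $Q$.

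Give each of the $2n$ cubes of round $k$ the weight $(1-\theta)\theta^k/(2n)$. The resulting cubical model satisfies

$$\nabla E_u=\frac{(1-\theta)\lambda L}{n}\sum_{k\ge0}\theta^kh^k=\frac{\beta\lambda L}{nM}\,v\qquad\text{on }Q.$$

This proves (b). If $S=\Re^m$, then $Q$ need not be bounded and $\lambda$ is arbitrary, so we can make $c=1$.

Now suppose that (a) fails, so that $\nabla u$ equals a bounded Baire one map $\psi$ almost everywhere. We use the oscillation rank; see [15]. For a positive integer $j$, let $\mathcal P_j$ be the Polish space of probability measures on $\{T:|T|\le j\}\times\Re^m$, with the weak topology. The map

$$\Psi(\pi)=\int T^\top\psi(w)\,\pi(dT,dw)$$

is Baire one on $\mathcal P_j$, since $\psi$ is a pointwise limit of uniformly bounded continuous maps.

Put $\mathcal P_j^0=\mathcal P_j$. Let $\mathcal P_j^{\gamma+1}$ be the set of points of $\mathcal P_j^\gamma$ at which the restriction of $\Psi$ to $\mathcal P_j^\gamma$ has oscillation at least $1/j$. Take intersections at limit ordinals. These closed sets decrease strictly until they are empty, which happens at a countable ordinal. Hence there is one countable ordinal $\gamma_0$ with $\mathcal P_j^{\gamma_0}=\emptyset$ for all $j$.

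Take a countable compact $Q\subset\Re^n$ whose Cantor–Bendixson derivative $Q^{(\gamma_0)}$ is nonempty. On $Q^{(\gamma)}\setminus Q^{(\gamma+1)}$, let $v=e_1$ if the ordinal $\gamma$ is even and $v=-e_1$ if it is odd. Let $v=0$ outside $Q$. The three level sets are $F_\sigma$, so $v$ is Baire one.

Suppose that an admissible model has $\nabla E_u=cv$ on $Q$. Choose $j\ge\max(\sup|T|,1/c)$. The law $\pi_x\in\mathcal P_j$ of $(T,Y_x)$ is weakly continuous in $x$, and $\Psi(\pi_x)=\nabla E_u(x)$. Every neighborhood of a point of $Q^{(\gamma+1)}$ contains isolated points of $Q^{(\gamma)}$ and isolated points of $Q^{(\gamma+1)}$. So the restriction of $cv$ to $Q^{(\gamma)}$ has oscillation $2c$ at that point. By transfinite induction, $\pi_x\in\mathcal P_j^\gamma$ for all $x\in Q^{(\gamma)}$. This is impossible for $\gamma=\gamma_0$. Thus (b) fails, and the proof is complete. ∎

**Remark:** All three kinds of losses occur. Convex Lipschitz losses are primal. A primitive of the indicator function of a Cantor set of positive measure satisfies the hypothesis of Theorem 5.1, but not Theorem 6.1 (a). If a Borel set $G\subset\Re$ and its complement both meet every interval in positive measure, then

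$$u(w)=\int_0^w(2\cdot\mathbf 1_G(t)-1)\,dt \tag{6.4}$$

satisfies the strongest hypothesis of Theorem 6.1. ∎

**Remark:** Neither restriction on $Q$ in (b) can simply be dropped. Let $m=n=1$. If $u$ has compact support, then $E_u'(x)\to0$ as $|x|\to\infty$, so (b) fails for unbounded $Q$ and $v=1$. Also, for any Lipschitz $u$, the residual $Y_x$ is almost surely a Lebesgue point of $u'$. Hence, as $r\downarrow0$,

$$\frac1r\int_0^r|E_u'(x+t)-E_u'(x)|\,dt\le E\Big\{\frac{|T|}r\int_0^r|u'(Y_x+tT)-u'(Y_x)|\,dt\Big\}\to0 .$$

The derivative of $x^2\sin(1/x)$ lacks this property at $0$. So even a bounded derivative cannot always be prescribed on an interval. ∎

## Section 7. Consequences for Algorithms

In the models of Corollary 5.2, $\partial E_u(x)$ contains more than one point for almost every $x$. Therefore, for any approximation of $E_u$ by continuously differentiable functions, pointwise convergence of the subdifferentials to $\partial E_u(x)$ fails almost everywhere. Theorem 6.1 shows further that the usual stationarity test may carry no information, and that exact gradients may follow a field with no potential.

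**Corollary 7.1** *Suppose that $u$ is the loss* (6.4) *and $n,N\ge1$. Then each of the following holds for some cubical model on $\Re^N$, in particular with data of class $C^{N-1}$:*

(a) *$0\in\partial E_u(x)$ for every $x\in\Re^n$, although $E_u$ is constant on no ball;*

(b) *for a given bounded continuous field $v$, given step sizes $\gamma_k$ and a given countable set of starting points, the iterates of $x^{k+1}=x^k-\gamma_k\nabla E_u(x^k)$ coincide with those of $x^{k+1}=x^k-\gamma_kv(x^k)$.*

**Proof:**

For (a), let $Q$ be the union of two disjoint countable dense sets $Q_0$ and $\{q_1,q_2,\dots\}$. Put $v(q_k)=2^{-k}e_1$ and $v=0$ elsewhere. This map is a uniform limit of finitely supported maps, hence Baire one. Apply Theorem 6.1. The gradient vanishes on $Q_0$, and $\partial E_u$ has a closed graph, so every point is stationary. The gradient is nonzero at every $q_k$, so $E_u$ is constant on no ball.

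For (b), apply Theorem 6.1 with $Q$ the union of the trajectories generated by $v$. ∎

For example, let $n=2$, $v(x)=(-x_2,x_1)$ for $|x|\le2$, $\gamma_k=1/k$ and $|x^1|=1$. Since $\prod_k(1+k^{-2})<4$ and $\sum_k\arctan(1/k)=\infty$, the iterates circle the origin forever, and all their gradients have norm between $1$ and $2$.

Pathological subgradient dynamics for general Lipschitz functions were constructed by Daniilidis and Drusvyatskiy [7]. Here the objective is an everywhere differentiable expected loss, and its data have any prescribed finite order of smoothness when $N$ is large enough. These examples are nonconvex, so they do not conflict with the algorithms for convex objectives in [3].
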